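# Minimax Rates for Expected Signature Estimation without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the expected signature, truncated at level $M\ge4$, from one stationary trajectory of roughness $1/4<H<1/2$. The process has $d\ge2$ independent coordinates, spectral densities dominated by that of fractional Brownian motion, sub-Gaussian increments of order $|t-s|^H$, and summable maximal correlations between blocks. It need not be Gaussian. Put $g=1-\lfloor M/2\rfloor(1-2H)$. We show that the truncated expected signature exists throughout this class if and only if $g>0$. In that case the minimax mean-squared error from $K$ blocks of $n$ equally spaced observations is $n^{-2g}+K^{-\min(1,4g)}$, up to an arbitrarily small loss in the exponents. For $g<1/4$, roughness alone therefore excludes the rate $1/K$, even under finite-range dependence and continuous observation. Under a fixed observation budget, block averaging is polynomially suboptimal exactly when $g<1/2$, while an estimator that combines coordinates from different blocks attains the minimax exponents. We also construct a process with independent coordinates, sub-Gaussian increments and exactly the fractional Ornstein–Uhlenbeck covariance whose Lévy area has no moment of order $1/(1-2H)$.

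## 1. Introduction

We determine the minimax exponents for estimating the expected signature of a rough stationary process whose coordinates are independent but not necessarily Gaussian.

Suppose that one trajectory is cut into $K$ blocks, each observed on a mesh of width $1/n$. Schenck (2026a, Thm. 3.3) bounds the mean-squared error (MSE) of the average of the interpolated block signatures by a multiple of $n^{-\gamma}+K^{-\eta}$, attributing $\gamma$ to the regularity of the path and $\eta$ to its dependence. His hypotheses concern the rough-path lift, and he checks them by Gaussian methods for the fractional Ornstein–Uhlenbeck (fOU) process with independent coordinates. For $1/4<H<1/2$ this gives $\eta=1$ and any $\gamma<4H-1$, whatever the truncation level. He asks for minimax lower bounds and for an extension to non-Gaussian rough paths.

We treat the two questions together. From the fOU example we keep the independence of the coordinates, the upper bound on the spectral density, the tails of the increments and the weak dependence between blocks. We drop joint Gaussianity. For $1/4<H<1/2$ and $M\ge4$, Theorem 3.3 shows that the minimax MSE over the resulting class is
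$$
n^{-2g}+K^{-\min(1,4g)},\qquad g=1-\lfloor M/2\rfloor(1-2H),\tag{1.1}
$$
up to an arbitrarily small loss in the exponents, provided that $g>0$. If $g\le0$, the target may fail to exist (Theorem 3.2).

Thus the threshold $1/4$ of Coutin and Qian (2002) is the first of a sequence $1/4,\,1/3,\,3/8,\,2/5,\dots$ attached to the levels $4,6,8,10,\dots$. Moreover, the exponent of $K$ depends on the roughness and on the level. Already at level four the rate $1/K$ is out of reach when $H<5/16$.

The nearest results are Gaussian. For a class with independent, identically distributed Gaussian coordinates and $1/4<H<1/2$, Huber (2026, Thm. II.7.1) proves that the minimax rate is $n^{-2(4H-1)}+K^{-1}$ at every $M\ge4$, and that block averaging attains it. He also shows, without Gaussianity, that the bias at level four depends only on the covariances (his Prop. 5.2). A revision of Schenck's paper obtains the same rate for block averaging of fOU at $M\in\{4,5\}$ and leaves $M\ge6$ open (Schenck, 2026b, Thm. 4.4). Consistency and asymptotic normality go back to Lucchese, Pakkanen and Veraart (2025). Our results show that, outside the Gaussian class, the rate can depend on $M$, the term $1/K$ can be unattainable, and block averaging can be suboptimal. Proposition 3.6 gives a moment condition that restores the Gaussian exponents at every level.

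Several tools are borrowed. Bounding an area by conditioning on its integrand is standard (Friz and Victoir, 2010, Ch. 15), and Riedel and Xu (2013) handle the third level without Gaussian structure. We regard the existence of the lift as a preliminary. Lemma A.4 is a dyadic form of the extension theorem of Lyons (1998), and the variance analysis uses the decomposition of Hoeffding (1948). The change of regime at $g=1/4$ is analogous to the one for quadratic functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995), and our prior uses pairs as in Paninski (2008). Huber (2026) also obtains his mesh lower bound from two laws with identical mesh data.

Section 2 defines the class and Section 3 states the results. Section 4 constructs the examples and proves the lower bounds. Section 5 discusses the scope, and Appendix A proves the upper bounds.

## 2. Preliminaries

Throughout, $d\ge2$, $M\ge4$, $1/4<H<1/2$, and
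$$
u=1-2H,\qquad \kappa=1/u>2,\qquad r=\lfloor M/2\rfloor,\qquad g=1-ru .
$$
Thus $g>0$ if and only if $r<\kappa$. The blocks are $I_b=[b-1,b]$; other block lengths follow by scaling. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$.

### 2.1. Signatures and Grids

For a Lipschitz path $x$ in $\mathbb R^d$ and a word $w=i_1\cdots i_m$, put
$$
S^w(x)_{[s,t]}=\int_{s<t_1<\dots<t_m<t}dx^{i_1}_{t_1}\cdots dx^{i_m}_{t_m}.
$$
The interval is omitted when it is $[0,1]$. The vector $S^{(M)}=(S^w)_{|w|\le M}$ carries the Euclidean norm. We use Chen's identity and the shuffle identity (Friz and Victoir, 2010). By the latter, $(S^{12})^r$ is a fixed linear functional of $S^{(M)}$. The coefficient $S^{12}$ differs from the Lévy area by $\frac12S^1S^2$.

For real $n>0$, an *$n$-grid* is an increasing bi-infinite sequence $\pi$ whose gaps lie in $[1/(2n),2/n]$. We write $x^\pi$ for the piecewise-linear interpolation of $x$ on $\pi$, and $x^{(n)}$ when $\pi=\mathbb Z/n$.

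### 2.2. Assumptions

Fix $L>0$ and $D\ge11$.

**Assumption 2.1 (Stationarity).** The process $(X_t)_{t\in\mathbb R}$ is continuous, centered, square integrable and strictly stationary. Its coordinates $X^1,\dots,X^d$ are independent.

**Assumption 2.2 (Spectral bound).** For each $i$, $\operatorname{Cov}(X^i_0,X^i_t)=\int e^{\mathrm i\lambda t}f_i(\lambda)\,d\lambda$ with $f_i(\lambda)\le L|\lambda|^{-1-2H}$.

**Assumption 2.3 (Sub-Gaussian increments).** For all $i,s,t$ and $q\ge2$, $\|X^i_t-X^i_s\|_q\le L\sqrt q\,|t-s|^H$.

**Assumption 2.4 (Weak dependence).** Let $\rho_i(h)$ be the supremum of the correlations between square-integrable functions of the increments of $X^i$ in $I_1$ and of those in $I_{1+h}$. Then $1+2\sum_{h\ge1}\rho_i(h)\le D$ for each $i$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1–2.4. Unless stated otherwise, constants $c,C>0$ depend only on $(d,H,L,D,M)$ and on exponents such as $q$ and $\varepsilon$.

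A stationary fOU coordinate has spectral density
$$
f_{\rm fOU}(\lambda)=\frac{c_0|\lambda|^{1-2H}}{\theta^2+\lambda^2},\qquad c_0,\theta>0 .\tag{2.1}
$$
It satisfies $\rho_i(h)\le Ch^{2H-4}$ (Schenck, 2026b, Sec. 4.1), so fOU with independent coordinates lies in $\mathcal P$ for large $L$ and $D$. None of our proofs uses this fact.

### 2.3. Rough Paths

**Proposition 2.5.** *Under Assumptions 2.1–2.3, for every $p\in(1/H,4)$, the lifts of $X^{(n)}$ on $[0,1]$ converge in probability, in $p$-variation, to a geometric $p$-rough path $\mathbf X$. Moreover, $S^{ij}(X^{(n)})\to S^{ij}(\mathbf X)$ in $L^q$ for every $q<\kappa$.*

The proof is in Appendix A.1. The target is $\Sigma=\mathbb E\,S^{(M)}(\mathbf X)$, whenever this expectation exists.

## 3. Main Results

Let $n,K\ge1$ be integers. The data are $(X_{j/n})_{0\le j\le Kn}$.

**Definition 3.1.** The *block average* is $\widehat\Sigma=K^{-1}\sum_{b=1}^KS^{(M)}(X^{(n)})_{I_b}$.

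For the second estimator, put $n'=\min(n,K^2)$ and $\pi=\{\lfloor jn/n'\rfloor/n:j\in\mathbb Z\}$. This is a $1$-periodic $n'$-grid with $\mathbb Z\subseteq\pi\subseteq\mathbb Z/n$. Let $W^i_b(t)=(X^i)^\pi_{b-1+t}-X^i_{b-1}$ for $t\in[0,1]$. The *cross-block estimator* is
$$
\widetilde\Sigma=K^{-d}\sum_{b_1,\dots,b_d=1}^KS^{(M)}\big(W^1_{b_1},\dots,W^d_{b_d}\big).
$$

Neither estimator requires knowledge of $H$, $L$ or $D$.

**Theorem 3.2 (Existence threshold and bias).**

*(i) Let Assumptions 2.1–2.3 hold and let $g>0$. Then $S^{(M)}(\mathbf X)$ is integrable. For every $\varepsilon>0$ and every $n$-grid $\pi$ with $n\ge1$,*
$$
\big\|\mathbb E\,S^{(M)}(X^\pi)-\Sigma\big\|\le Cn^{-g+\varepsilon}.
$$

*(ii) The class $\mathcal P$ contains a process with finite-range dependence and a deterministic $H$-Hölder bound for which $\mathbb E|S^{12}(\mathbf X)|^\kappa=\infty$. For this process $S^{(M)}(\mathbf X)$ is not integrable if $g\le0$, and not square integrable if $g\le1/2$.*

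*(iii) For any $c_0,\theta>0$, there is a process satisfying Assumptions 2.1–2.3 for some $L$, with every spectral density equal to (2.1), for which $\mathbb E|S^{12}(\mathbf X)|^\kappa=\infty$.*

By Proposition 2.5, the exponent $\kappa$ in (ii) and (iii) cannot be lowered. The canonical lifts of these processes violate the moment hypothesis of Schenck (2026a, Assumption 2.1), for every $H\in(1/4,1/2)$.

**Theorem 3.3 (Minimax rate).** *Let $g>0$, and let $\mathcal R(n,K)=\inf_T\sup_{\mathcal P}\mathbb E\|T-\Sigma\|^2$, where $T$ ranges over all functions of the data. For every $\varepsilon>0$ and all $n,K\ge1$,*
$$
c\big(n^{-2g}+K^{-1}+K^{-4g}\big)\le\mathcal R(n,K)\le\sup_{\mathcal P}\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le C\big(n^{-2g+\varepsilon}+K^{-1}+K^{-4g+\varepsilon}\big).
$$
*The lower bound holds already for the smooth, bounded members of $\mathcal P$ whose restrictions to intervals at distance at least $5$ are independent. Its last two terms persist if the whole path on $[0,K]$ is observed.*

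*Proof sketch.* Two coordinates oscillating at a common frequency of order $k$, with amplitude $k^{-H}$, produce an area of order $k^u$. The spectral bound allows this to happen with probability of order $1/k$. The $r$-th moment of the area therefore receives a contribution $k^{ru-1}=k^{-g}$. Aliasing hides this contribution when $k\asymp n$. It is also hidden when $k\asymp K^2$, because the sample may then contain no repeated frequency.

For the upper bound, stationarity forces the highest frequency in a nonzero moment to occur twice in one coordinate. Independence of the coordinates gains a factor $k^{-1/2}$ at each occurrence. Complete proofs are given in Section 4 and Appendix A. ∎

**Theorem 3.4 (Block averaging).** *Let $g>0$. For every $\varepsilon>0$ and all $n,K\ge1$,*
$$
c\Big(n^{-2g}+\frac{n^{(1-2g)_+}}K\Big)\le\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|^2\le Cn^\varepsilon\Big(n^{-2g}+\frac{n^{(1-2g)_+}}K\Big).
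$$

In particular, for $g<1/2$ and fixed $K$, the worst-case error of the block average tends to infinity as the mesh is refined.

**Corollary 3.5 (Sample complexity).** *Let $g>0$, and minimize over $n,K$ subject to $Kn\le N$. As $N\to\infty$, the minimax risk and the worst-case risk of the block average are, respectively,*
$$
N^{-\min\{2g/(1+2g),\;4g/3\}+o(1)}\qquad\text{and}\qquad N^{-\min\{2g/(1+2g),\;g\}+o(1)}.
$$

*Proof.* All bounds decrease in $K$, so take $K\asymp N/n$. The terms of Theorem 3.3 balance at $n\asymp N^{\min\{1/(1+2g),\,2/3\}}$, and those of Theorem 3.4 at $n\asymp N^{\min\{1/(1+2g),\,1/2\}}$. ∎

Every regime occurs at $H=0.4$, the rough case simulated by Schenck (2026a).

| $M$ | $g$ | Minimax rate | Budget rate, minimax | Budget rate, block average |
|---|---|---|---|---|
| 4, 5 | $3/5$ | $n^{-6/5}+K^{-1}$ | $N^{-6/11}$ | $N^{-6/11}$ |
| 6, 7 | $2/5$ | $n^{-4/5}+K^{-1}$ | $N^{-4/9}$ | $N^{-2/5}$ |
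| 8, 9 | $1/5$ | $n^{-2/5}+K^{-4/5}$ | $N^{-4/15}$ | $N^{-1/5}$ |
| $\ge10$ | $\le0$ | target may not exist | – | – |

*Table 1. Rates over $\mathcal P$ at $H=0.4$, omitting arbitrarily small losses in the exponents.*

One consequence of Gaussianity is enough to remove the dependence on $M$.

**Proposition 3.6 (Moment equivalence).** *Let Assumptions 2.1–2.4 hold, with no restriction on $g$. Suppose that, for some $q_0>M$ and $L'<\infty$,*
$$
\Big\|\int\phi X^i\,dt\Big\|_{q_0}\le L'\Big\|\int\phi X^i\,dt\Big\|_2
$$
*for all $i$ and all Schwartz functions $\phi$. Then $\Sigma$ exists and, for every $\varepsilon>0$,*
$$
\mathbb E\|\widehat\Sigma-\Sigma\|^2\le C\big(n^{-2(4H-1)+\varepsilon}+K^{-1}\big),
$$
*where $C$ also depends on $q_0$ and $L'$.*

This applies to every Gaussian member of $\mathcal P$, including fOU with $1/4<H<1/2$ at the levels $M\ge6$.

## 4. Burst Processes

All lower bounds come from one family of processes, made of short oscillations at random frequencies.

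### 4.1. Construction

Fix a smooth function $\psi$ that is positive on $(0,1/2)$ and zero elsewhere. Put
$$
h_1(x)=\cos2\pi x+\cos4\pi x,\qquad h_2(x)=\frac{\sin2\pi x}{2\pi}+\frac{\sin4\pi x}{4\pi},
$$
so that $h_2'=h_1$. For integers $B,k\ge1$, a number $s\in\{2,8\}$ and $a_0>0$, let
$$
\Lambda=\{B(sk+j):0\le j<k\},\qquad a=a_0k^{-H}.
$$
Let $\mu_1,\mu_2$ be probability measures on $\Lambda$ whose atoms are at most $2/k$.

For $i=1,2$ take independent unit Poisson processes on $\mathbb R$. Give each point $T$ an independent frequency $F_T\sim\mu_i$ and an independent phase $\Theta_T$, uniform on $[0,1]$. Let $\mathcal T^i$ consist of the points having no other point of the same process within distance $2$; this is the hard-core process of Matérn (1960). Define
$$
Y^i_t=a\sum_{T\in\mathcal T^i}\psi(t-T)\,h_i(F_Tt+\Theta_T)\quad(i=1,2),\qquad Y^i=0\quad(i\ge3).\tag{4.1}
$$

**Lemma 4.1.** *The process $Y$ is smooth and satisfies Assumption 2.1. Its restrictions to intervals at distance at least $5$ are independent. There is a constant $C_B$, depending only on $B$ and $\psi$, such that $|Y^i_t|\le C_Ba$ and*
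$$
|Y^i_t-Y^i_{t'}|\le C_Ba_0k^{-H}\min(1,k|t-t'|),\qquad f_i(\lambda)\le C_Ba_0^2k^{-1-2H}\min(1,k^2/\lambda^2).\tag{4.2}
$$
*Hence its law lies in $\mathcal P$ if $a_0$ is small enough in terms of $B$ and $L$.*

*Proof.* A time shift by $t$ sends $(T,F,\Theta)$ to $(T-t,F,\Theta+Ft\bmod1)$ and preserves the law of the marked Poisson process. The restriction of $Y$ to $[t,t']$ depends only on the marked points in $[t-5/2,t'+2]$. This gives the independence, so $\rho_i(h)=0$ for $h\ge6$ and Assumption 2.4 holds with $D=11$. The bursts of one coordinate have disjoint supports and frequencies below $9Bk$, which gives the pathwise bounds.

Given $\mathcal T^i$, the bursts are independent and centered. Campbell's formula therefore gives
$$
f_i(\lambda)=Ca^2\sum_{l=\pm1,\pm2}|\hat h_i(l)|^2\;\mathbb E|\hat\psi(\lambda-2\pi lF)|^2,\qquad F\sim\mu_i .
$$
Here $|\hat\psi(\lambda)|^2\le C/(1+\lambda^2)$, and $F$ is an integer with atoms at most $2/k$. Thus $f_i\le Ca^2/k$ everywhere, and $f_i(\lambda)\le Ca^2/\lambda^2$ for $|\lambda|\ge72\pi Bk$. This proves (4.2). Its right-hand sides are at most $C_Ba_0|t-t'|^H$ and $C_Ba_0^2|\lambda|^{-1-2H}$. ∎

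Let $A=S^{12}(Y)$ and $\widehat A=A/(a^2Bk)$. At most one burst of each coordinate meets $[0,1]$, and $A=0$ unless both coordinates have one. In that case denote them by $(T,F,\Theta)$ and $(T',F',\Theta')$, and put $z=\int_0^1\psi(t-T)\psi(t-T')\,dt$. Otherwise put $z=0$.

**Lemma 4.2 (Resonance).** *With constants depending only on $\psi$,*
$$
\widehat A=\frac{zF}{2Bk}\,h_1(\Theta-\Theta')+O(1/B)\ \text{ if }F=F',\qquad|\widehat A|\le\frac C{|F-F'|}\ \text{ if }F\ne F'.\tag{4.3}
$$
*There is $c_r>0$ such that, for all $B$ large enough in terms of $r$ and $\psi$,*
$$
\Big|\frac{\mathbb EA^r}{v_k}-\Gamma\Big|\le1,\quad\text{where}\quad v_k=c_r(a_0^2B)^rk^{-g},\quad\Gamma=k\sum_{F\in\Lambda}\mu_1(F)\mu_2(F)\Big(\frac F{Bk}\Big)^r.\tag{4.4}
$$

*Proof.* Since $A=\int_0^1(Y^1_t-Y^1_0)\,dY^2_t$, we have
$$
A=a^2F'\int_0^1\psi(t-T)\psi(t-T')\,h_1(Ft+\Theta)\,h_1(F't+\Theta')\,dt+O(a^2).
$$
The product of the last two factors has frequencies $lF+l'F'$ with $l,l'\in\{\pm1,\pm2\}$. By integration by parts, a nonzero frequency $\lambda$ contributes $O(1/|\lambda|)$ to the integral.

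If $l'\ne-l$, then $|lF+l'F'|\ge(s-1)Bk\ge Bk$. If $l'=-l$, the frequency is $l(F-F')$, and for $F=F'$ these terms sum to $\frac12h_1(\Theta-\Theta')$. As $|F-F'|<Bk$ and $F'<9Bk$, (4.3) follows.

The frequencies and phases are independent of the burst times, and each value of $F-F'\in B\mathbb Z$ has probability at most $2/k$. Since $r\ge2$, the event $F\ne F'$ contributes at most $Ck^{-1}\sum_{j\ge1}(Bj)^{-r}=O(1/(Bk))$ to $\mathbb E\widehat A^r$. Hence
$$
k\,\mathbb E\widehat A^r=c_r\Gamma+O(1/B),\qquad c_r=2^{-r}\,\mathbb E[z^r]\int_0^1h_1^r\,dx .
$$
The last integral is positive, because the Fourier coefficients of $h_1$ are nonnegative and $0$ is a sum of $r$ elements of $\{\pm1,\pm2\}$. Finally, $(a^2Bk)^r/k=(a_0^2B)^rk^{-g}$. ∎

Call the block $I_b$ *aligned* if both $\mathcal T^1$ and $\mathcal T^2$ have a point in $[b-1,b-3/4]$. This event has a fixed positive probability. On it, both bursts are supported in $I_b$, no other burst meets $I_b$, and their overlap $z$ is at least a constant $z_0>0$.

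In each proof below we first fix $B$ large and then $a_0$ small, independently of $k$, $n$ and $K$.

### 4.2. Lower Bounds for All Estimators

*Proof of the lower bound in Theorem 3.3.* Since $\mathbb EA^r$ is a fixed linear functional of $\Sigma$, it suffices to bound the risk of estimating $\mathbb EA^r$. We use the method of two priors (Tsybakov, 2009, Ch. 2). Suppose that the functional is at most $y$ on the support of one prior and at least $y+2v$ on the support of the other, and that the two mixture laws of the data are at total variation distance at most $1/2$. Then every estimator has worst-case MSE at least $v^2/4$.

*The term $n^{-2g}$.* Take $k=n$ and uniform $\mu_1,\mu_2$, and compare $s=2$ with $s=8$. Corresponding frequencies differ by $6Bn$, so by (4.1) the two processes have the same law on $\mathbb Z/n$. We have $\Gamma\le3^r$ in the first case and $\Gamma\ge8^r$ in the second. By (4.4), the targets differ by at least $v_n=cn^{-g}$.

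For the remaining terms take $s=2$, and let the whole path on $[0,K]$ be observed. At most $K$ bursts of each coordinate meet this interval. The path is therefore a function of the burst times, the phases, and $K$ independent draws from each of $\mu_1$ and $\mu_2$. Only the draws carry information about $(\mu_1,\mu_2)$.

*The term $K^{-4g}$.* Take $k=8K^2$ and split $\Lambda$ into $k/2$ pairs. Form a random set $E$ by choosing one element of each pair with independent fair coins. Under the first prior, $\mu_1$ and $\mu_2$ are both uniform on $E$, so $\Gamma\ge2^{r+1}$. Under the second, $\mu_1$ is uniform on $E$ and $\mu_2$ is uniform on $\Lambda\setminus E$, so $\Gamma=0$. By (4.4), the targets are separated by at least $v_k=cK^{-2g}$.

Under either prior, the pairs containing the $2K$ draws are independent and uniform. If these pairs are distinct, the positions of the draws within them are independent fair coins, again under either prior. The total variation distance is therefore at most the probability of a repeated pair, which is at most $\binom{2K}2\frac2k\le\frac12$.

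*The term $K^{-1}$.* Take $k=2$, $\mu_1=\delta_{4B}$ and $\mu_2=y\delta_{4B}+(1-y)\delta_{5B}$. The functional $\mathbb EA^r$ is affine in $y$, and (4.4) at $y=0$ and $y=1$ shows that its slope is at least $v_2$. Compare $y=1/2$ with $y=1/2+1/(4\sqrt K)$. The $\chi^2$-divergence of the draws is at most $e^{1/4}-1<1$, so the total variation distance is at most $1/2$. ∎

### 4.3. Lower Bound for Block Averaging

*Proof of the lower bound in Theorem 3.4.* In view of Section 4.2, it remains to prove a variance bound $cn^{1-2g}/K$ for $n\ge B^2$. Take $k=\lfloor n/B^2\rfloor$, $s=2$ and uniform $\mu_1,\mu_2$. Put $A_b=S^{12}(Y^{(n)})_{I_b}$.

The coordinates of $Y$ have Lipschitz constant at most $CaBk$. By Chen's identity, interpolation changes $S^{12}$ on a block by a sum of $n$ cell terms, each of size $O((aBk/n)^2)$. After division by $a^2Bk$ the change is $O(Bk/n)=O(1/B)$. So the first formula in (4.3) also holds for $A_b/(a^2Bk)$.

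Condition on all burst times and frequencies. If $I_b$ is aligned, then $A_b$ depends only on two phases, and these affect no other block. The conditional variance of $\sum_bA_b^r$ is therefore at least the sum of the conditional variances over aligned blocks. If in addition $F=F'$ in such a block, its conditional variance is at least $c(a^2Bk)^{2r}$ for large $B$, because $z\ge z_0$ and $h_1^r$ is not constant. A block is aligned with $F=F'$ with probability $c/k$. Hence
$$
\operatorname{Var}\Big(\frac1K\sum_{b=1}^KA_b^r\Big)\ge\frac{c\,k^{2ru-1}}K\ge\frac{c\,n^{1-2g}}K .\qquad∎
$$

### 4.4. Heavy-Tailed Areas

*Proof of Theorem 3.2(ii).* For $k=1,2,4,\dots$ let $Y_{[k]}$ be independent burst processes with $s=2$ and uniform $\mu_1,\mu_2$. The series $Z=\sum_kY_{[k]}$ converges uniformly. Since $0<H<1$ and $0<1+2H<2$, the two bounds in (4.2) sum over dyadic $k$ to at most $C_B'a_0|t-t'|^H$ and $C_B'a_0^2|\lambda|^{-1-2H}$. The range of dependence is unchanged, so $Z$ has its law in $\mathcal P$ for small $a_0$.

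The coefficient $S^{12}$ is bilinear in the two coordinates, and the processes $Y^i_{[k]}$ are independent and centered. Therefore $\mathbb E[S^{12}(Z^{(n)})\mid Y_{[k]}]=S^{12}(Y_{[k]}^{(n)})$. Letting $n\to\infty$ and using Proposition 2.5 gives
$$
\mathbb E[S^{12}(\mathbf Z)\mid Y_{[k]}]=S^{12}(Y_{[k]}),\qquad\mathbb E\,S^{12}(\mathbf Z)=0 .
$$
The map $V\mapsto(\mathbb E[V\mid Y_{[k]}]-\mathbb EV)_k$ is bounded from $L^2$ to $\ell^2(L^2)$ by Bessel's inequality, and from $L^\infty$ to $\ell^\infty(L^\infty)$. By the Riesz–Thorin theorem,
$$
\sum_k\mathbb E|S^{12}(Y_{[k]})|^\kappa\le C\,\mathbb E|S^{12}(\mathbf Z)|^\kappa .
$$
For $Y_{[k]}$, consider the event that $I_1$ is aligned, $F=F'$ and $h_1(\Theta-\Theta')\ge1$. It has probability $c/k$, and on it (4.3) gives $\widehat A\ge z_0/2$ for large $B$. Each term on the left is thus at least $ck^{u\kappa-1}=c$, and the sum diverges.

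The last assertions follow because $(S^{12})^r$ is linear in $S^{(M)}$, while $g\le0$ means $r\ge\kappa$ and $g\le1/2$ means $2r\ge\kappa$. ∎

*Proof of Theorem 3.2(iii).* The coordinates of $Z_t-Z_{t-6}$ have spectral densities at most $Ca_0^2\min(1,\lambda^2)|\lambda|^{-1-2H}$. For small $a_0$ this is below (2.1). Add an independent centered stationary Gaussian process $G$, with independent coordinates, whose spectral densities make up the difference. Then $X_t=Z_t-Z_{t-6}+G_t$ has the required covariance and satisfies Assumptions 2.1–2.3 for some $L$.

On $[0,1]$, the process $X-Z$ is centered, has independent coordinates and is independent of $Z|_{[0,1]}$. As above, $\mathbb E[S^{12}(\mathbf X)\mid Z|_{[0,1]}]=S^{12}(\mathbf Z)$. Jensen's inequality completes the proof. ∎

## 5. Discussion

Over $\mathcal P$, the best exponents in a bound of the form $n^{-\gamma}+K^{-\eta}$ are $\gamma=2g$ and $\eta=\min(1,4g)$, up to arbitrarily small losses. The mesh exponent $4H-1$ of Schenck (2026a) can therefore be doubled at levels four and five. At higher levels the best exponent decreases, and eventually the target itself may not exist.

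There is no conflict with Schenck's theorem. Each burst process satisfies its hypotheses, but with constants that deteriorate as $k$ grows. Our lower bounds show that covariance bounds, increment tails and mixing do not control those constants.

The results have several restrictions. They concern $1/4<H<1/2$ and a fixed level $M$, and the upper bounds carry an $\varepsilon$-loss that we have not removed. Independence of the coordinates is essential both to the bias estimate and to the cross-block estimator. The minimax class prescribes an upper bound on the spectral density. We do not determine the minimax risk when the covariance is known exactly, although Theorem 3.2(iii) shows that the existence threshold under Assumptions 2.1–2.3 is unchanged for the fOU covariance.

## Appendix A. Proofs

Assumptions 2.1–2.3 are in force throughout, and Assumption 2.4 is added from Appendix A.3 on. We write $\bar x=\max(x,1)$, and $\varepsilon>0$ is always taken small.

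### A.1. Auxiliary Estimates

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $k>0$ let $\Phi_k$ have Fourier transform $\chi(\lambda/k)$, and put
$$
\varphi_k=\Phi_k-\Phi_{k/2},\qquad\xi^i_k=\varphi_k*X^i .
$$
The transform of $\varphi_k$ is supported in $k/2\le|\lambda|\le2k$. Almost surely $\int|X_t|(1+t^2)^{-1}dt<\infty$, so $\xi_k^i$ is smooth. We often drop the index $i$. For $j=0,1,2$ and compactly supported $\phi\in L^2$,
$$
\|\partial^j\xi_k(t)\|_q\le Ck^{j-H},\qquad\Big\|\int\phi\,\partial^j\xi_k\,dt\Big\|_2\le Ck^{j-H-1/2}\|\phi\|_{L^2}.\tag{A.1}
$$
The first bound follows from Assumption 2.3 and $\int\partial^j\varphi_k=0$. The second follows from Assumption 2.2 and Plancherel's theorem.

Similarly, $\|\Phi_k*X(t)-X_t\|_q\le Ck^{-H}$ and $\|\partial(\Phi_k*X)(t)\|_q\le Ck^{1-H}$. Hence
$$
X_t-X_s=\sum_{k\in2^{\mathbb Z}}\big(\xi_k(t)-\xi_k(s)\big),\tag{A.2}
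$$
with absolute convergence in every $L^q$.

**Lemma A.1 (The top frequency occurs twice).** *Let $m\le M$ and $k=\max(k_1,\dots,k_m)$. Then $\mathbb E\prod_{j=1}^m\xi^{i_j}_{k_j}(t_j)=0$ for all $t_1,\dots,t_m$, unless there are $j\ne j'$ with $i_j=i_{j'}$ and $k_j,k_{j'}\ge k/(4M)$.*

*Proof.* Suppose there is no such pair, and let $k_1=k$. By independence we may discard the factors whose letter differs from $i_1$. The remaining frequencies satisfy $k_1/2>2\sum_{j>1}k_j$.

Choose a Schwartz function $\zeta$ with integral $1$ whose Fourier transform is supported close enough to $0$. Comparing Fourier supports gives $\int\zeta(t)\prod_j\varphi_{k_j}(t_j+t-v_j)\,dt=0$ for all $(v_j)$. Integrate this against $\prod_jX^{i_1}_{v_j}dv_j$. Fubini's theorem applies pathwise, since $\int|\varphi_{k_j}(t_j+t-v)X_v^{i_1}|\,dv=O(1+t^2)$. We obtain $\int\zeta(t)\prod_j\xi_{k_j}(t_j+t)\,dt=0$ almost surely. Now take expectations and use stationarity. ∎

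Say that a random Lipschitz function $U$ on $[0,1]$ has *type* $(a,\nu)$ if, for all $q<\infty$, almost all $t$ and all $\phi\in L^2[0,1]$,
$$
\|U_t\|_q+\nu^{-1}\|\dot U_t\|_q\le Ca,\qquad\Big\|\int\phi U\Big\|_2+\nu^{-1}\Big\|\int\phi\dot U\Big\|_2\le Ca\nu^{-1/2}\|\phi\|_{L^2}.\tag{A.3}
$$
The bound on $U_t$ then holds for every $t$. If $\nu<1$, the first bound shows that $U-U_0$ has type $(a\nu,1)$.

**Lemma A.2.** *Let $k,n>0$ and let $\pi$ be an $n$-grid. Then $\xi_k$ has type $(k^{-H},k)$, and $\xi_k^\pi$ has type $(k^{-H},k\wedge n)$. If $k\le n$, then $\xi_k^\pi-\xi_k$ has type $(k^{-H}\cdot k/n,\,k)$.*

*Proof.* The first claim is (A.1).

Let $k\le n$ and $U=\xi_k^\pi-\xi_k$. On a cell $J$ of $\pi$ we have $U_t=\int_JG(t,v)\ddot\xi_k(v)\,dv$, where the Green function satisfies $|G|\le|J|$ and $|\partial_tG|\le1$. Thus $\|U_t\|_q\le Cn^{-2}k^{2-H}$ and $\|\dot U_t\|_q\le Cn^{-1}k^{2-H}$. Also, $\int\phi U$ and $\int\phi\dot U$ have the form $\int\tilde\phi\,\ddot\xi_k$, with $\|\tilde\phi\|_{L^2}$ at most $Cn^{-2}\|\phi\|_{L^2}$ and $Cn^{-1}\|\phi\|_{L^2}$ respectively. Now (A.1) gives the third claim, and hence the second for $k\le n$.

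Let $k>n$. The pointwise bounds for $\xi^\pi_k$ are immediate. With $\delta=1/(2k)$, at each node $t_j$,
$$
\xi_k(t_j)=\frac1\delta\int_0^\delta\big(\xi_k(t_j+v)-(\delta-v)\dot\xi_k(t_j+v)\big)\,dv .
$$
The intervals $[t_j,t_j+\delta]$ are disjoint, so (A.1) yields $\|\sum_jc_j\xi_k(t_j)\|_2\le Ck^{-H}\|c\|_{\ell^2}$. Both $\int\phi\,\xi_k^\pi$ and $\int\phi\,\partial\xi_k^\pi$ are sums of this form, with $\|c\|_{\ell^2}$ at most $Cn^{-1/2}\|\phi\|_{L^2}$ and $Cn^{1/2}\|\phi\|_{L^2}$ respectively. ∎

An *atom* on $J=[s,t]$ is one of the functionals
$$
x^l_t-x^l_s,\qquad\int_J(x^i_v-x^i_s)\,dx^l_v\ \ (l\ne i),\qquad\int_J(x^i_v-x^i_s)(x^j_v-x^j_s)\,dx^l_v\ \ (l\notin\{i,j\}).
$$
Their degrees are $m=1,2,3$, and those of degree $2$ or $3$ are called *proper*. An atom $\alpha$ is multilinear in its $m$ slots, the last of which is the integrator.

For $\mathbf k\in(2^{\mathbb Z})^m$, let $\alpha[\mathbf k]$ be the value obtained by placing $\xi_{k_j}$, with the appropriate letter, in slot $j$. Define $\alpha^\pi[\mathbf k]$ in the same way from $\xi^\pi_{k_j}$. Put
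$$
y_j=k_j|J|,\qquad\beta(y)=y^{-H}(y\wedge1),\qquad P=\prod_{j<m}\bar y_j,\qquad P'=\bar y_m,\qquad w_{\mathbf k}=|J|^{mH}\prod_{j\le m}\beta(y_j).
$$

**Lemma A.3 (Atom estimates).** *Let $\alpha$ be an atom of degree $m$ on $J\subseteq[0,1]$, let $\pi$ be an $n$-grid with $n\ge1$, and let $2\le q<\infty$. Put $\sigma=1-1/q+\varepsilon$.*

*(a) We have $\|\alpha[\mathbf k]\|_q\le Cw_{\mathbf k}(P\wedge P')^\sigma$, $\ \|\alpha^\pi[\mathbf k]\|_q\le Cw_{\mathbf k}(P\wedge P'\wedge n)^\sigma$, and*
$$
\|\alpha^\pi[\mathbf k]-\alpha[\mathbf k]\|_q\le Cw_{\mathbf k}(P\wedge P')^\sigma\min\big(1,\max_jk_j/n\big).
$$

*(b) If $q<\kappa$ or $m=1$, then $\|\alpha(X^\pi)\|_q\le C|J|^{mH}$. The series $\alpha(X):=\sum_{\mathbf k}\alpha[\mathbf k]$ converges absolutely in $L^q$, and $\alpha(X^\pi)\to\alpha(X)$ in $L^q$ as $n\to\infty$.*

*(c) For every $q$, $\|\alpha(X^\pi)\|_q\le C|J|^{mH}n^{(u-1/q)_++2\varepsilon}$.*

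*(d) If $m=2$ and $q<\kappa$, then $\big\|\mathbb E[\,|\alpha(X^\pi)|^q\mid X^j]^{1/q}\big\|_Q\le C|J|^{2H}$ for every coordinate $j$ and every $Q<\infty$.*

*Proof.* (a) First consider an atom on $[0,1]$ whose slots contain functions $U_j$ of types $(a_j,\nu_j)$ with $\nu_j\ge1$, each determined by the corresponding coordinate of $X$. Degree one is immediate. Otherwise put
$$
F=\prod_{j<m}(U_j-U_j(0)),\qquad V=U_m,\qquad\mu=\max_{j<m}\nu_j,\qquad\nu=\nu_m,\qquad a=\prod_{j\le m}a_j .
$$
The atom equals $I=\int F\dot V=F_1V_1-\int\dot FV$. We use the first form if $\nu\le\mu$ and the second otherwise. The pointwise bounds in (A.3) give
$$
\|I\|_Q\le Ca\,(\mu\wedge\nu)\quad\text{for every }Q<\infty .
$$
Let $\mathcal F$ be generated by the coordinates that occur in $F$. Since $V$ is independent of $\mathcal F$, (A.3) also gives
$$
\mathbb E[I^2\mid\mathcal F]^{1/2}\le Ca_m\min\big(\nu^{1/2}\|F\|_{L^2},\ |F_1|+\nu^{-1/2}\|\dot F\|_{L^2}\big).
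$$
Every $L^Q$ norm of the right side is at most $Ca(\mu\wedge\nu)^{1/2}$. Interpolating the conditional norms between $2$ and a large exponent, by Hölder's inequality, yields
$$
\big\|\mathbb E[\,|I|^q\mid\mathcal F]^{1/q}\big\|_Q\le Ca\,(\mu\wedge\nu)^\sigma\quad\text{for every }Q<\infty .\tag{A.4}
$$

Now let $J=[s,t]$. The rescaling $X\mapsto|J|^{-H}X_{s+|J|\,\cdot}$ preserves Assumptions 2.1–2.3. It replaces $k_j$ by $y_j$ and $n$ by $n|J|$. Atoms are unchanged when a constant is added to a slot. So by Lemma A.2 and the remark after (A.3), we may apply (A.4), with $Q=q$, to types satisfying $a_j\le\beta(y_j)$ and $1\le\nu_j\le\bar y_j$. For interpolated slots we also have $\nu_j\le n$. This proves the first two bounds.

The third bound follows from them if $\max_jk_j>n$. Otherwise, change one slot at a time and use the last claim of Lemma A.2.

(b) The variable $\alpha(X^\pi)$ is a polynomial in finitely many increments of $X$. By (A.2) it equals $\sum_{\mathbf k}\alpha^\pi[\mathbf k]$. Since $(P\wedge P')^\sigma\le\prod_j\bar y_j^{\sigma/2}$, summing geometric series gives
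$$
\sum_{\mathbf k}w_{\mathbf k}(P\wedge P')^\sigma\le C|J|^{mH}\quad\text{if }0\le\sigma<2H.\tag{A.5}
$$
If $q<\kappa$, then $\sigma<2H$ for small $\varepsilon$. If $m=1$, then $P=1$ and no restriction is needed. The claims now follow from (a) and dominated convergence.

(c) Use $(P\wedge P'\wedge n)^\sigma\le n^{(\sigma-2H+\varepsilon)_+}(P\wedge P')^{2H-\varepsilon}$ and (A.5).

(d) Let $\alpha=S^{il}_J$. If $j=i$, sum (A.4) over $\mathbf k$ as in (b). If $j=l$, reduce to this case by $S^{il}=S^iS^l-S^{li}$. For other $j$ the atom is independent of $X^j$, and (b) applies. ∎

A *monomial* $\Pi$ is a finite product of atoms on dyadic subintervals of $[0,1]$. Let $\omega(\Pi)$ be the product of $|J|^{mH}$ over its atoms, and let $\ell(\Pi)$ be the smallest of the lengths $|J|$.

**Lemma A.4 (Expansion in atoms).** *Let $m_0\in\{2,3\}$ and $0\le\tau<(m_0+1)H-1$. For every nonempty word $w$ there are countably many monomials of total degree $|w|$, with atoms of degree at most $m_0$, and real coefficients $c_\Pi$, such that*
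$$
S^w(x)=\sum_\Pi c_\Pi\Pi(x)\ \text{ for all Lipschitz }x,\qquad\sum_\Pi|c_\Pi|\,\omega(\Pi)\,\ell(\Pi)^{-\tau}<\infty .
$$

*Proof.* For $|w|\le m_0$ the sum can be taken finite. A word in a single letter gives a multiple of a power of an increment, and $S^{il}$ is an atom for $l\ne i$. The atom of degree three is $T^{ij,l}=S^{ijl}+S^{jil}$. For $l\notin\{i,j\}$, the shuffle identity gives
$$
S^{jli}=S^iS^{jl}-T^{ij,l},\qquad S^{iil}=\tfrac12T^{ii,l},\qquad S^{lii}=S^lS^{ii}-S^{ili}-S^{iil}.
$$
These cover the remaining words of length three.

For $|w|>m_0$ we use induction. Let $J^-$ and $J^+$ be the halves of a dyadic interval $J\subseteq[0,1]$. Iterating Chen's identity, and using $\sum_{|J|=2^{-j}}|S^w(x)_J|\to0$ for Lipschitz $x$, we get
$$
S^w(x)=\sum_J\ \sum_{w=vv'}S^v(x)_{J^-}\,S^{v'}(x)_{J^+},
$$
where $v$ and $v'$ are nonempty. Insert the expansions for $v$ and $v'$, transported to $J^-$ and $J^+$. Since $\ell(\Pi\Pi')^{-\tau}\le\ell(\Pi)^{-\tau}+\ell(\Pi')^{-\tau}$, the weighted sum of coefficients is at most $C\sum_J|J|^{|w|H-\tau}$. This is finite because $|w|H-\tau>1$. The rearrangement is valid because $|\Pi(x)|\le\operatorname{Lip}(x)^{|w|}\omega(\Pi)$. ∎

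*Proof of Proposition 2.5.* By Lemma A.3(b) and the identities above, the coefficients of $X^{(n)}$ of levels $m\le3$ on each $J\subseteq[0,1]$ converge in $L^q$ for $q<\kappa$, with norms at most $C|J|^{mH}$. The step-three lifts therefore satisfy $\mathbb E\|\mathbf X^{(n)}_{s,t}\|^4\le C|t-s|^{4H}$ in the homogeneous norm. So, for $1/4<h<H$, the variables
$$
\iint_{[0,1]^2}\frac{\|\mathbf X^{(n)}_{s,t}\|^4}{|t-s|^{1+4h}}\,ds\,dt
$$
are bounded in $L^1$. Up to a constant, their fourth roots dominate both the $(h-1/4)$-Hölder norm and the $1/h$-variation norm (Friz and Victoir, 2010, Cors. A.2 and A.3).

The Hölder bound turns pointwise convergence in probability into uniform convergence in probability. Interpolation with the variation bound then gives convergence in $p$-variation for $p>1/h$ (ibid., Ch. 8). ∎

By continuity of the Lyons extension (ibid., Cor. 9.11), $S^{(M)}(X^{(n)})\to S^{(M)}(\mathbf X)$ in probability.

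### A.2. Bias Analysis

*Proof of Theorem 3.2(i).* Fix a nonempty word with $|w|\le M$, and apply Lemma A.4 with $m_0=3$ and $\tau=4H-1-\varepsilon$. Each monomial has at most $r$ proper atoms.

*Integrability.* Apply Hölder's inequality with an exponent $q\in(r,\kappa)$ for proper atoms and a large exponent for the others. By Lemma A.3(b), $\|\Pi(X^\pi)\|_1\le C\omega(\Pi)$, and $\Pi(X^\pi)$ converges in $L^1$ to the product $\Pi(X)$ of the limiting atoms. Hence $S^w(\mathbf X)=\sum_\Pi c_\Pi\Pi(X)$ in $L^1$.

By Lemma A.4 it now suffices to prove
$$
|\mathbb E\Pi(X^\pi)-\mathbb E\Pi(X)|\le C\omega(\Pi)\,\ell(\Pi)^{-\tau}\,n^{-g'},\qquad g'=g-(3M+1)\varepsilon\in(0,1).\tag{A.6}
$$

*Marked slots.* Expand every slot of $\Pi$ into frequencies. The difference of expectations in (A.6) becomes the absolutely convergent series $\sum_{\mathbf k}\mathbb E(\Pi^\pi[\mathbf k]-\Pi[\mathbf k])$ over $\mathbf k\in(2^{\mathbb Z})^{|w|}$.

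Fix $\mathbf k$ and let $k=\max_jk_j$. Both expectations are linear functionals of the moment function in Lemma A.1. They vanish unless two slots carry the same letter and have frequencies at least $k/(4M)$. Assume this is so, and mark two such slots.

Select two proper atoms, including every proper atom that contains a mark. If there are fewer than two, select all of them. Select also every atom of degree one. At most $r-2$ atoms remain unselected.

*Hölder's inequality.* Use the exponent $q_1$ with $1/q_1=1/2-\varepsilon$ for the selected proper atoms, and a large exponent for all others. Put $e(y)=\min(y,1/y)^\varepsilon$. Since $|J|\le1$, we have $\beta(y_j)\le e(y_j)\,\bar y_j^{-H}\,\bar k^\varepsilon$ for each slot, and $P\wedge P'\le\bar k$ for each atom. Changing one atom at a time and applying Lemma A.3(a) gives
$$
\|\Pi^\pi[\mathbf k]-\Pi[\mathbf k]\|_1\le C\omega(\Pi)\min(1,\bar k/n)\,\bar k^{3M\varepsilon}\prod_{\text{slots}}e(y_j)\prod_{\text{atoms}}(PP')^{-H}(P\wedge P')^{\sigma_\alpha},\tag{A.7}
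$$
where $\sigma_\alpha=1/2$ for selected atoms and $\sigma_\alpha=1$ for the others.

*The gain from the marks.* In the last product, an unselected atom contributes at most $(P\wedge P')^{1-2H}\le\bar k^u$. A selected atom contributes
$$
(P\vee P')^{-H}(P\wedge P')^{1/2-H}\le(P\vee P')^{-(4H-1)/2}.
$$
The two marks carry the same letter, whereas the integrator of an atom has a letter different from those of its integrand. So if one atom contains both marks, both lie in its integrand and both are counted in $P$. In every case, the product of $P\vee P'$ over the selected atoms is at least the product of $\bar y_j$ over the two marks. This is at least $c\,(1\vee k\ell)^2$, where $\ell=\ell(\Pi)$.

Since $1\vee k\ell\ge\max(1,\bar k\ell)$ and $4H-1-(r-2)u=g$, the last product in (A.7) is at most
$$
C\,\bar k^{(r-2)u}(\bar k\ell)^{-\tau}=C\,\ell^{-\tau}\,\bar k^{-g+\varepsilon}.
$$
Finally, $\min(1,\bar k/n)\,\bar k^{-g'}\le n^{-g'}$, and $\sum_{\mathbf k}\prod_je(y_j)\le C$. This proves (A.6). ∎

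### A.3. Variance Analysis

**Lemma A.5.** *Let $g>0$ and $|w|\le M$, and let $\pi$ be an $n$-grid with $n\ge1$. Then, for every coordinate $i$,*
$$
\|S^w(X^\pi)\|_2^2\le Cn^{(1-2g)_++\varepsilon},\qquad\big\|\mathbb E[S^w(X^\pi)\mid X^i]\big\|_2\le C .
$$

*Proof.* By Lemma A.4 it suffices to bound the corresponding norms of each monomial, with the factor $\omega(\Pi)$. For the first bound, apply Lemma A.3(c) with $q$ slightly above $2r$ to the proper atoms, and Lemma A.3(b) with a large exponent to the others. This gives the claim, because $2r(u-\frac1{2r})_+=(1-2g)_+$.

For the second bound, take $m_0=2$ and $\tau=0$ if $H>1/3$. If $H\le1/3$, take $m_0=3$; then $r<\kappa\le3$ forces $M\le5$. In either case a monomial has at most one atom of degree three.

Apply the conditional Hölder inequality, with $q_\alpha=q\in(r,\kappa)$ for proper atoms and large $q_\alpha$ for the others:
$$
|\mathbb E[\Pi(X^\pi)\mid X^i]|\le\prod_\alpha\mathbb E[\,|\alpha(X^\pi)|^{q_\alpha}\mid X^i]^{1/q_\alpha}.
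$$
By Lemma A.3(b) and (d), the factors of degree one and two have norm at most $C|J|^{mH}$ in every $L^Q$. The factor of degree three, if present, satisfies this bound in $L^q$, and $q>2$. The product therefore has $L^2$ norm at most $C\omega(\Pi)$. ∎

**Lemma A.6.** *For $g>0$, with $n'=\min(n,K^2)$,*
$$
\mathbb E\|\widetilde\Sigma-\mathbb E\widetilde\Sigma\|^2\le\frac CK+\frac{C\,(n')^{(1-2g)_++\varepsilon}}{K^2},\qquad\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|^2\le\frac{C\,n^{(1-2g)_++\varepsilon}}K .
$$

*Proof.* Let $\mathbb P_i$ be the law of the interpolated increments of $X^i$ on one block, on the grid used by the estimator in question. Regard $S^w$ as an element of $\bigotimes_iL^2(\mathbb P_i)$. Its Hoeffding decomposition is the orthogonal sum $S^w=\sum_{E\subseteq\{1,\dots,d\}}S_E$, where $S_E\in\bigotimes_{i\in E}L^2_0(\mathbb P_i)$ and $L^2_0$ denotes centered functions.

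By Assumption 2.4, the map $\phi\mapsto K^{-1}\sum_b\phi(W^i_b)$ has norm at most $(D/K)^{1/2}$ on $L^2_0(\mathbb P_i)$. The coordinates are independent, so the cross-block average is the tensor product of these maps, and the images of distinct $S_E$ are orthogonal. The variance of the $w$-coefficient of $\widetilde\Sigma$ is therefore at most
$$
\sum_{E\ne\emptyset}\Big(\frac DK\Big)^{|E|}\|S_E\|_2^2\le\frac DK\sum_i\big\|\mathbb E[S^w(X^\pi)\mid X^i]\big\|_2^2+\frac{D^d}{K^2}\|S^w(X^\pi)\|_2^2 .
$$

For the block average, the covariance at lag $h$ is likewise diagonal in $E$. On the component $E\neq\emptyset$ it has norm at most $\prod_{i\in E}\rho_i(h)\le\sum_i\rho_i(h)$. So the variance of the $w$-coefficient of $\widehat\Sigma$ is at most
$$
\frac{dD}K\,\|S^w(X^{(n)})\|_2^2 .\tag{A.8}
$$
Lemma A.5 completes the proof. ∎

### A.4. Completion of Proof

*Proof of the upper bounds in Theorems 3.3 and 3.4.* By stationarity and independence of the coordinates, each summand of $\widetilde\Sigma$ has the law of $S^{(M)}(X^\pi)$. Theorem 3.2(i) bounds the squared bias by
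$$
C(n')^{-2g+\varepsilon}\le C\big(n^{-2g+\varepsilon}+K^{-4g+2\varepsilon}\big).
$$
Since $n'\le K^2$, Lemma A.6 bounds the variance by $CK^{-1}+CK^{-\min(4g,2)+2\varepsilon}$. Renaming $\varepsilon$ gives Theorem 3.3. Theorem 3.4 follows in the same way, using the grid $\mathbb Z/n$ and the second bound of Lemma A.6. ∎

*Proof of Proposition 3.6.* Each integral in (A.1) pairs a coordinate of $X$ with a Schwartz function. The second bound in (A.1) therefore holds in $L^{q_0}$. By the proof of Lemma A.2, so does the second bound in (A.3) for all the functions in that lemma. The conditioning argument of Lemma A.3 then gives its parts (a) and (b) with $q=q_0$ and $\sigma=1/2<2H$.

Since $q_0>2r$, Lemma A.4 and Hölder's inequality show that $S^w(X^{(n)})$ is bounded and convergent in $L^2$ for $|w|\le M$. Hence $\Sigma$ exists. The bound (A.8), whose derivation does not use $g>0$, shows that the variance is at most $C/K$.

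In (A.7) every atom may now be selected, using the exponent $q_0$ for all proper atoms. The factor $\bar k^{(r-2)u}$ disappears, and the bias is at most $Cn^{-(4H-1)+\varepsilon}$. ∎
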